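# Undoing Sums: A Short Proof of the *AD*tree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main result of Moore and Lee (1998). Their sparse *AD*tree yields any contingency table exactly, in time loglinear in the size of the table and independent of the size of the dataset. For $R$ records and $M$ binary attributes, it has at most $\sum_{j\le\log_2R}\binom Mj$ nodes.

The time bound comes from one observation: a contingency table turns into the counts stored in the tree after one sweep of additions per attribute, and additions can be undone. No conditional tables or cost recurrence are needed. The memory bound comes from one inequality, which covers all arities.

We also examine the original paper's further remark on tables with many zeros. It is false for the algorithm given there, and we prove a replacement.

## 1. Caching Counts

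Many learning algorithms spend most of their time counting records. The *AD*tree (Moore & Lee, 1998) stores some counts in advance and recovers the others by subtraction. Its original analysis follows a recursive procedure through the tree. Here we start from the desired table and work towards the tree, using the coordinate sweeps of Yates (1937). Section 5 compares the arguments.

The dataset has $R\ge1$ records and attributes $a_1,\dots,a_M$. Attribute $a_i$ takes values in $\{1,\dots,k_i\}$, where $k_i\ge2$ is its *arity*. Operations on counts and addresses have unit cost.

### 1.1 Queries, Counts and Ranks

A *query* $q$ is a list of conditions $a_i=v$ on distinct attributes, in attribute order. Its *count* $C(q)$ is the number of records satisfying it. The empty query is written $()$.

Given $q$, sort the values of $a_i$ by decreasing frequency among the records matching $q$. Ties may be broken by any fixed rule, except that we use numerical order when $C(q)=0$. A value's position in this order is its *rank given $q$*. The value of rank 1 is the *most common value* (MCV) given $q$.

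### 1.2 Contingency Tables

The *contingency table* of $n$ attributes has a *cell* for each assignment $x=(x_1,\dots,x_n)$ of values to them, holding the count of that assignment. We write $K$ for the number of cells, so $n\le\log_2K$.

Our example has 12 records and two binary attributes. With $a_1$ indexing rows and $a_2$ columns, its table is

$$\begin{pmatrix}6&2\\1&3\end{pmatrix}.$$

## 2. The Sparse *AD*tree

Each node of the tree represents a query and stores its count. The root represents $()$. For every attribute $a_i$ later than all those in $q$, node $q$ has a "Vary $a_i$" entry. This holds the MCV of $a_i$ given $q$ and, for each other value $v$, a pointer to the child $(q,a_i=v)$. A child of count zero is replaced by *NULL*. As in the original bounds, Vary entries are not counted as nodes.

The example's tree has four nodes:

$$C()=12,\qquad C(a_2=2)=5,\qquad C(a_1=2)=4,\qquad C(a_1=2,a_2=1)=1.$$

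The MCV depends on context. For $a_2$ it is 1 at the root and 2 at the node $(a_1=2)$.

Moore and Lee do not number a theorem. The following statement collects the guarantees of their Sections 3–4.1 and the worst-case bounds of their Appendix A.

**Theorem.**

**(a)** *The exact contingency table of any $n\ge1$ attributes can be computed from the tree alone in time $O(nK)$, hence $O(K\log K)$, whatever $R$ and $M$ are. If these attributes have arity $k$, the computation loads $k^n$ counts and makes $n(k-1)k^{n-1}$ subtractions.*

**(b)** *The number of nodes is at most the number of integer vectors $(r_1,\dots,r_M)$ with $1\le r_i\le k_i$ and $r_1\cdots r_M\le R$. For binary attributes this is*

$$\sum_{j=0}^{\lfloor\log_2R\rfloor}\binom Mj\;\le\;2^M.$$

Section 3 proves (a), and the first part of Appendix A proves (b). Neither proof uses an outside result.

## 3. Computing Contingency Tables by Undoing Sums

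Call the requested attributes $a_1,\dots,a_n$, keeping their order in the tree. Read a cell $x$ from left to right, dropping each value that is the MCV given the conditions kept so far. That is, put $q_0(x)=()$, let $p_i(x)$ be the MCV of $a_i$ given $q_{i-1}(x)$, and put

$$q_i(x)=\begin{cases}q_{i-1}(x)&\text{if }x_i=p_i(x),\\ (q_{i-1}(x),\,a_i=x_i)&\text{otherwise.}\end{cases}$$

This is a walk down the tree that, at each step, either stays put or follows one pointer. If it meets *NULL*, the count is 0 and every MCV is 1 from then on. So $n$ steps give all the $p_i(x)$ and the count $C(q_n(x))$.

For $0\le i\le n$, define the array

$$T_i[x]=C\big(q_i(x),\;a_{i+1}=x_{i+1},\dots,a_n=x_n\big).\tag{1}$$

Then $T_0$ is the table we want, and $T_n$ is what the walks read from the tree.

An *$i$-line* is a set of $k_i$ cells that differ only in coordinate $i$. Its cells share $q_{i-1}$ and $p_i$, because these depend only on earlier coordinates. Exactly one of its cells therefore has $x_i=p_i(x)$; call it the *pivot*. Passing from $i-1$ to $i$ in (1) deletes the condition on $a_i$ at the pivot and changes no other query on the line. Since each record has exactly one value of $a_i$,

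> **$T_i$ is obtained from $T_{i-1}$ by adding, on each $i$-line, the other entries into the pivot.**

Those other entries are unchanged, so subtracting them again restores $T_{i-1}$. The following algorithm therefore returns $T_0$.

**UndoSums**$(a_1,\dots,a_n)$

1. For each cell $x$, walk down the tree, record the $p_i(x)$, and let $T[x]:=C(q_n(x))$.
2. For $i:=n,n-1,\dots,1$, on each $i$-line of $T$, subtract the other entries from the pivot.
3. Return $T$.

In the example, with each sweep's pivots in bold,

$$T_0=\begin{pmatrix}6&2\\1&3\end{pmatrix},\qquad T_1=\begin{pmatrix}\mathbf 7&\mathbf 5\\1&3\end{pmatrix},\qquad T_2=\begin{pmatrix}\mathbf{12}&5\\1&\mathbf 4\end{pmatrix}.$$

The last array holds the four counts listed in Section 2.

### 3.1 Complexity of undoing the sums

There are $K$ walks of $n$ steps, followed by $n$ sweeps over $K$ cells, so the time is $O(nK)$. With common arity $k$, a sweep makes $k-1$ subtractions on each of $k^{n-1}$ lines. This proves (a). ∎

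The total of loads and subtractions, $k^n+n(k-1)k^{n-1}$, is exactly the solution of Moore and Lee's recurrence (their Equations 6 and 7). Their printed closed form has $k^{n-1}$ in place of $k^n$, a slip that does not affect its order.

A single count or a conditional table can be read from the table of all the attributes it mentions.

## 4. Tables with Many Zeros

This section is not needed for the theorem. Let $z$ be the number of non-zero cells. Moore and Lee's abstract describes the cost as loglinear in $z$, under assumptions it does not specify. Part (a) gives this whenever at least a fixed fraction of the cells is non-zero. Their Section 4.2 also asserts that their procedure **MakeContab** costs $O(nR)$ when tables are stored sparsely.

### 4.1 A counterexample

Take the $2^d$ binary strings of length $d$ as records, write each bit twice, and request the table of all $n=2d$ attributes. Then $z=R=2^d$.

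A query using at most one attribute from each pair of twins has positive count, whatever its values. Each of the $3^d$ attribute sets of this kind therefore has a node, found by choosing the non-MCV value at every step.

**MakeContab** removes the first attribute from its list, then calls itself on the current node and on each child for that attribute. It thus reaches every node, and makes at least $3^d=z^{\log_23}$ calls however tables are stored. This is neither $O(nR)$ nor $O(z\log z)$.

### 4.2 Finding one cell at a time

For fixed arities, the asserted bound $O(n\min(R,K))$ is easy to restore if the dataset is kept: count directly into a trie when $R<K$, and use **UndoSums** otherwise. From the tree alone we can prove the following.

*If the arities are at most $k$, the non-zero cells and their counts can be found with $O(nkz)$ reads of the tree, in time $O(nz(z+k))$.*

Keep a list of the cells found so far, with their counts. Call a record *new* if its cell is not listed. For a node $q$ on the requested attributes, the number of new records matching $q$ is $C(q)$ minus the counts of the listed cells matching $q$. While the root matches a new record, run:

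**NextCell**

1. Let $q:=()$.
2. For $i:=1,\dots,n$: if some child $(q,a_i=v)$ matches a new record, let $x_i:=v$ and move $q$ to that child. Otherwise let $x_i$ be the MCV of $a_i$ given $q$.
3. List $x$, with the number of new records matching $q$ as its count.

After iteration $i$, the new records matching $q$ are exactly the new records with values $x_1,\dots,x_i$, and there is at least one. Moving to a child clearly preserves this. Staying also preserves it, because in that case every new record matching $q$ has the MCV. At $i=n$, it says that $x$ is an unlisted non-zero cell and receives its correct count.

There are thus $z$ runs of $n$ iterations. Each iteration reads $O(k)$ words of the tree. It scans the listed cells matching $q$ once to total their counts by value of $a_i$, and once more to retain those matching the updated $q$. This takes $O(z+k)$ time. ∎

## 5. Alternative Proofs

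### 5.1 Why not use the original recursion?

The simplest earlier proof we know for this tree is Moore and Lee's own, whose recursion reappears in Moore and Schneider (2002). It generalizes the task to conditional tables at arbitrary nodes and splits each table into subtables. It recovers the missing subtable from a further recursive call, concatenates the results, and then sets up and solves a recurrence for the cost.

Section 3 replaces these steps with a comparison of two consecutive arrays in (1), and the cost is read off the loops. The idea of recovering the MCV by subtraction is theirs, and **UndoSums** performs the subtractions of their dense procedure in a different order.

For memory, they show that each attribute set has at most one node, which requires binary attributes, and they bound the depth by halving. Appendix A merges these two ideas by recording ranks, which also removes the restriction on arity.

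### 5.2 Why not cite the fast Möbius transform?

If the omitted value of each attribute is fixed in advance, our sweeps are Yates's algorithm in the form known as the fast Möbius transform (Kennes & Smets, 1990; Björklund, Husfeldt, Kaski, & Koivisto, 2008). Mannila and Toivonen (1996) recover counts from Frequent Sets by subtraction. Qian, Schulte and Sun (2014) recover relational contingency tables one relationship at a time. In both, the omitted value is always FALSE.

Those results do not cover the *AD*tree, whose memory bound relies on choosing the omitted value in context. The sweeps then need not commute: undoing them in the wrong order in our example gives first row $(10,1)$. Section 3 shows that it is enough for each pivot to depend only on earlier coordinates. Similar freedom appears in the pseudo-Kronecker expansions of switching theory (Davio, Deschamps, & Thayse, 1978).

### 5.3 Why not use a sparse Möbius transform?

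Wendler et al. (2021), building on Chakrabarty and Huang (2012), recover $z$ coefficients with $O(nz)$ queries and $O(nz^2)$ operations, under a non-cancellation condition. Their queries use a fixed basis, whose counts an *AD*tree need not store. Section 4.2 obtains the same orders for binary attributes using only stored counts. Subtracting the terms already found is a standard device in sparse recovery.

## 6. Discussion

The two guarantees have separate causes. Exactness and speed hold for any choice of omitted value at each Vary entry. Choosing the most common value matters only for memory.

For arbitrarily sparse tables of fixed arity, we have shown that $O(nz)$ reads of the tree suffice. We have not shown that $O(nz)$ total time suffices, and by Section 4.1 the original algorithm does not achieve it.

## Appendix A: Memory Costs

### The number of nodes

Give each node $q$ a code $(r_1,\dots,r_M)$. If $a_i$ is absent from $q$, put $r_i=1$. Otherwise let $r_i$ be the rank of its value given the earlier conditions of $q$. This rank is at least 2, since MCVs are omitted. Reading the code from left to right recovers $q$, so distinct nodes have distinct codes.

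A value of rank $r$ occurs in at most a fraction $1/r$ of the records being ranked, because $r$ values occur at least as often. Applying this familiar fact to each condition of $q$ gives

$$1\;\le\;C(q)\;\le\;\frac{R}{r_1r_2\cdots r_M}.\tag{2}$$

Hence every code has product at most $R$. For binary attributes, there are $\binom Mj$ vectors with product $2^j$. This proves (b). ∎

### Leaf-lists, skew and correlation

Suppose nodes matching fewer than $R_{\min}$ records are left unexpanded, as *leaf-lists*. Then (2) bounds the number of expanded nodes as in (b), with $R/R_{\min}$ in place of $R$.

Suppose instead that the attributes are binary and every node of depth $j$ matches at most $R\theta^j$ records, where $0<\theta<1$. Then the sum in (b) may be stopped at $\lfloor\log R/\log(1/\theta)\rfloor$. Moore and Lee's approximate estimates for skewed and correlated data use this hypothesis as an average-case idealization. We claim the bound only when the hypothesis holds.

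## Appendix B: Building the Tree

To expand a node, partition its records once by each later attribute. For binary attributes, a node of depth $j$ has at most $R2^{-j}$ records by (2). A pair consisting of such a node and a later attribute is determined by its set of $j+1$ attributes. With $L=\lfloor\log_2R\rfloor$, the building time is therefore

$$O\left(\sum_{j=0}^{L}\frac{R}{2^j}\binom M{j+1}\right).$$

If nodes with a single record are left as leaf-lists, the term $j=L$ disappears. The remaining sum is at most twice $\sum_{j=0}^{L}R2^{-j}\binom Mj$, which is Moore and Lee's Formula 18.
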